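\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\cl}{\mathop{\bf cl}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Exact semidefinite cones for robust performance\\ with structured uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gramians of a stable LTI system are dense in a semidefinite cone, and this is why a linear matrix inequality (LMI) computes its $\mathcal H_\infty$ norm. This paper asks when an exact LMI survives structured time-invariant uncertainty. We allow LMIs of any size, with any auxiliary variables and any dependence on the complex plant data, and require only that the output matrix enter affinely. Let the uncertainty have $S$ real or repeated complex scalar blocks and $F$ full complex blocks. We leave one case open: two nonrepeated real parameters with a scalar disturbance. For all other block structures, block sizes and disturbance dimensions, we prove that every well-posed plant has an exact LMI in precisely two situations. The first is $2S+F\le2$, where the classical scalings are already exact. In the second, $S=F=1$, the full block has one row, and either it has one column or the disturbance is scalar. There we construct the LMI. As consequences, we determine when robust $\mathcal H_\infty$ performance against full-block LTI perturbations has an exact LMI, and which multidimensional Roesser models have an exact bounded real lemma.
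\end{abstract}

\section{Introduction}
Robust control rests on a small number of exact LMI tests. You, Gattami and Doyle \cite{YGD} explain these tests from the primal side. The closure of the set of gramians of a stable system is a semidefinite cone that does not depend on the output matrix. Worst-case analysis is linear optimization over this cone, and the Kalman--Yakubovich--Popov (KYP) lemma and the scaled small gain tests are its duals.

Scaled small gain tests are exact for time-varying perturbations \cite{Sha}. For time-invariant perturbations, the relevant quantity is Doyle's structured singular value $\mu$ \cite{Doy}, and scalings are exact only for a few structures. With $S$ scalar blocks and $F$ full blocks, not counting the performance block, the rule is $2S+F\le2$ \cite{Doy,PD,MSF}. Outside this range there are hierarchies of larger LMIs that are asymptotically exact \cite{Bli,Sche}.

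Does some other finite LMI give the exact answer when scalings fail? Counterexamples to scalings concern only one test. NP-hardness of $\mu$ \cite{BYDM} concerns a growing number of blocks, and does not exclude an exact LMI for any fixed structure. The recent work \cite{Obs} gives obstructions to convexifying sets of feedback gains, whereas the sets considered here are already convex.

This paper answers the question for every structure and disturbance dimension, except for two nonrepeated real parameters with a scalar disturbance. Apart from that case, arbitrary LMIs that are affine in the output matrix add exactly one family to the rule $2S+F\le 2$. This family contains multivariable LTI systems of any order with one SISO LTI uncertainty. In all the other cases we give a small explicit plant with no exact LMI of any size. In particular, three uncertain complex numbers are already too many.

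The negative results use Scheiderer's criterion \cite{Sch}, by which a semidefinite representation yields uniform sum of squares certificates. The local scaling method comes from \cite{Sch} and from Fawzi's work on separable states \cite{Faw}. Fractional powers play the same role as in Bodirsky, Kummer and Thom \cite{BKT}. For scalar blocks of high multiplicity, one could simply embed Scheiderer's cones of nonnegative polynomials in the problem. A classification needs the smallest block sizes, where the cones have too low a dimension for this. The main work is therefore four new small obstructions. On the positive side, the closest result we know is that of Bakonyi and N{\ae}vdal \cite{BN}: a nonnegative scalar trigonometric polynomial in two variables, of degree one in one of them, is a sum of squares without an increase of degree.

\subsection{Notation}
$\mathbb H^n$ and $\mathbb H^n_+$ denote the Hermitian and the positive semidefinite $n\times n$ matrices, and $\T$ is the unit circle. Norms are Euclidean or induced. For $X\subset\C^n$, let
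\[
\mathcal K(X)=\cl\operatorname{cone}\{uu^*:u\in X\},
\]
where cone means convex conic hull. A set is \emph{SDP representable} if it is a linear image of the solution set of an LMI. This class is closed under finite intersections, affine images and preimages, conic hulls, closures, dual cones and polars \cite{Sch,GN}.

\section{Semidefinite cones for uncertain systems}
A \emph{structure} $\mathbf\Delta$ is a set of block diagonal matrices whose blocks vary independently. Each block has one of three types:
\begin{itemize}
\item real scalar: $\delta I_r$ with $\delta\in[-1,1]$ and $r\ge1$;
\item complex scalar: $\delta I_r$ with $\delta\in\C$, $|\delta|\le1$ and $r\ge2$;
\item full: any complex $p\times q$ matrix of norm at most one.
\end{itemize}
Thus a $1\times1$ complex block counts as full. Let $S$ be the number of scalar blocks of either type, and $F$ the number of full blocks.

A \emph{plant} is a pair of complex matrices $(A,B)$, connected as
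\begin{equation}\label{eq:loop}
z=Aw+Bd,\qquad w=\Delta z,\qquad d\in\C^m,\quad m\ge 1 .
\end{equation}
A \emph{trajectory} is a vector $v=(w,d)\in\C^n$ that satisfies \eqref{eq:loop} for some $\Delta\in\mathbf\Delta$. The plant is \emph{well posed} if the only trajectory with $d=0$ is $v=0$. For an output matrix $C\in\C^{\ell\times n}$, which includes the feedthrough term, the worst-case gain and its unit ball are
\[
g(C)=\max\{\|Cv\|: v\text{ is a trajectory},\ \|d\|=1\},\qquad
\mathcal B_\ell=\{C\in\C^{\ell\times n}:g(C)\le1\}.
\]
By the main loop theorem \cite{PD}, $g(C)<1$ is the robust performance condition $\mu<1$ for $\mathbf\Delta$ augmented by one full block.

The set $\mathcal B_\ell$ is convex and semialgebraic. By an \emph{exact LMI} we mean an SDP representation of it. The LMI may depend on $(A,B)$ in any way. It must be jointly affine in $C$ and the auxiliary variables, which is what allows us to optimize over $C$, as in filter or feedforward design.

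There is also a primal notion. Write $W$ for the lower right $m\times m$ block of $V\in\mathbb H^n$. An \emph{exact cone} is an SDP representable convex cone $\mathcal C\subset\mathbb H_+^n$ such that, for every output matrix $C$,
\begin{equation}\label{eq:exact}
g(C)\le1\quad\Longleftrightarrow\quad \Tr(CVC^*)\le\Tr(W)\ \text{ for all }V\in\mathcal C .
\end{equation}
For a single complex scalar block, read as the unit delay, the cone of \cite{YGD} is exact.

\begin{theorem}\label{thm:main}
Fix $\mathbf\Delta$ and $m$. If $\mathbf\Delta$ consists of exactly two real scalar blocks, both with $r=1$, assume $m\ge2$. Then the following are equivalent.
\begin{enumerate}[(i)]
\item Every well-posed plant has an exact cone.
\item For every well-posed plant and every $\ell$, the set $\mathcal B_\ell$ is SDP representable.
\item Either $2S+F\le2$, or $S=F=1$ and the full block satisfies $p=1$ and $\min(q,m)=1$.
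\end{enumerate}
If (iii) fails, then (ii) already fails for $\ell=5$.
\end{theorem}

The implication (i)$\Rightarrow$(ii) is duality. By \eqref{eq:exact}, $g(C)\le1$ if and only if there is a $\Pi$ with
\[
\begin{bmatrix}\Pi&C^*\\C&I\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}0&0\\0&I_m\end{bmatrix}-\Pi\in\mathcal C^*,
\]
where $\mathcal C^*$ is the dual cone. Section~\ref{sec:pos} proves (iii)$\Rightarrow$(i). Section~\ref{sec:neg} proves (ii)$\Rightarrow$(iii) from a key lemma, whose proof is in the appendix.

\section{Structures with an exact cone}\label{sec:pos}
The first case is classical.

\begin{proposition}\label{prop:two}
If $S=0$ and $F\le2$, every well-posed plant has an exact cone.
\end{proposition}
\begin{proof}
The trajectories are described by at most two inequalities $v^*Q_jv=\|z_j\|^2-\|w_j\|^2\ge0$. Let $\mathcal C=\{V\succeq0:\Tr(Q_jV)\ge0\text{ for all }j\}$. By \cite{HZ}, given two Hermitian matrices $Q_j$, any $V\succeq0$ of rank $k\ge1$ is a sum of $k$ matrices $vv^*$ with $v^*Q_jv=\Tr(Q_jV)/k$. Hence $\mathcal C$ is generated by the matrices $vv^*$ of trajectories.
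\end{proof}

The next result includes the new family. Its idea is to replace the full block by complex conjugation.

\begin{proposition}\label{prop:one}
Suppose $S=1$, and either $F=0$, or $F=1$ with $p=1$ and $\min(q,m)=1$. Then every well-posed plant has an exact cone, given by \eqref{eq:cone} below.
\end{proposition}
\begin{proof}
For $\zeta\in\T$, put $\delta=\zeta$ if the scalar block is complex, and $\delta=(\zeta+\zeta^{-1})/2$ if it is real. These values of $\delta$ suffice to compute $g(C)$. In the complex case this is the maximum principle. Call a function on $\T$ \emph{regular} if it is rational in $\zeta$ with no pole on $\T$. The conjugate of a regular function is regular.

Assume first that $F=1$, and let $w_2\in\C$ and $z_2\in\C^q$ be the signals of the full block. Closing the scalar loop gives
\[
v=P(\zeta)d+e(\zeta)w_2,\qquad z_2=a(\zeta)w_2+b(\zeta)d,
\]
with regular coefficients. We have $\|a\|<1$, since otherwise the block $a^*/\|a\|^2$ would violate well-posedness. The condition for a trajectory is $|w_2|\le\|z_2\|$. Completing the square turns it into
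\[
|w_2-cd|^2\le |cd|^2+\frac{\|bd\|^2}{1-\|a\|^2},\qquad c=\frac{a^*b}{1-\|a\|^2}.
\]
The right side of the inequality equals $|h(\zeta)d|^2$ for a regular row vector $h$. If $q=1$, take $h=b/(1-|a|^2)$. If $m=1$, obtain $h$ from the scalar Fej\'er--Riesz theorem.

Since $\|Cv\|$ is convex in $w_2$, it suffices to consider $w_2=cd+\omega$ with $|\omega|=|hd|$. After multiplying $(d,\omega)$ by a unimodular scalar, we may assume $\omega=\overline{hd}$. Therefore $g(C)\le1$ if and only if $\|Cv\|\le\|d\|$ for all trajectories of the form
\[
v=N(\zeta)x,\quad x=\begin{bmatrix}\re d\\ \im d\end{bmatrix}\in\R^{2m},\qquad
N=(P+ec)\begin{bmatrix}I&iI\end{bmatrix}+e\,\overline h\begin{bmatrix}I&-iI\end{bmatrix}.
\]
If $F=0$, the same holds with $N=P\begin{bmatrix}I&iI\end{bmatrix}$. The condition is homogeneous in $v$, so we can clear a scalar denominator and assume $N(\zeta)=\sum_{j=0}^\nu N_j\zeta^j$. Define
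\begin{equation}\label{eq:cone}
\mathcal C=\Big\{\sum_{j,k=0}^{\nu}N_jT_{j-k}N_k^*\ :\ T_j=T_j^{\mathsf T}=T_{-j}^*\in\C^{2m\times2m},\quad [T_{j-k}]_{j,k=0}^\nu\succeq0\Big\}.
\end{equation}
A block Toeplitz matrix is positive semidefinite exactly when $T_j=\int_\T\zeta^j\,dM$ for a positive semidefinite matrix measure $M$ \cite{BW}. If the $T_j$ are symmetric, we can replace $M$ by the real measure $(M+M^{\mathsf T})/2$. Conversely, a real measure has symmetric moments. So $\mathcal C$ consists of the integrals $\int N\,dM\,N^*$ with $M$ real and positive semidefinite. This proves \eqref{eq:exact}.
\end{proof}

For $q=1$, the substitution in this proof is just $w_2=\overline{z_2}$. Propositions~\ref{prop:two} and~\ref{prop:one} cover all the cases in (iii).

\section{Structures without an exact LMI}\label{sec:neg}
\subsection{Reductions}
If (ii) holds, it continues to hold when we delete blocks, shrink blocks, or decrease $m$. Indeed, pad a plant for the smaller problem with zeros. The padded plant is well posed, and the original $\mathcal B_\ell$ is a linear section of the new one.

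An \emph{arc block} is $\delta I_r$, where $\delta$ ranges over a closed proper arc of $\T$ of positive length. When $\|A\|<1$, an arc block can be simulated by a real scalar block. To see this, take a M\"obius map
\[
\delta=\alpha+\frac{\beta\delta'}{1-\gamma\delta'},\qquad |\alpha|=1,\quad\beta\ne0,
\]
from $[-1,1]$ onto the arc. In that block put $w'=(w-\alpha z)/\beta$ and $z'=z+\gamma w'$. Then $w=\delta z$ is equivalent to $w'=\delta'z'$. Do this for each arc block, and leave the other signals unchanged. The map $(w,d)\mapsto(w',d)$ is invertible because $\|A\|<1$. We obtain a well-posed plant with real scalar blocks and a linearly isomorphic $\mathcal B_\ell$. So we may use arc blocks in place of real blocks in counterexamples with $\|A\|<1$.

Call a trajectory \emph{lossless} if $\|w\|=\|z\|$. This means that each scalar $\delta$ can be taken unimodular, and that $\|w_j\|=\|z_j\|$ in each full block. The gramians of lossless trajectories can be recovered from the gain alone.

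\begin{proposition}\label{prop:face}
Suppose $\|A\|<1$ and $\mathcal B_n$ is SDP representable, with arc blocks allowed. Let $X$ be the set of lossless trajectories. Then $\mathcal K(TX)$ is SDP representable for every complex linear map $T$.
\end{proposition}
\begin{proof}
The polar of $\mathcal B_n$ under the pairing $\re\Tr(CZ)$ is the compact set
\[
\mathcal E=\operatorname{conv}\{v\eta^*:v\text{ is a trajectory},\ \|d\|=\|\eta\|=1\}.
\]
For small $\kappa>0$, the form $\|d\|^2+\kappa(\|w\|^2-\|Aw+Bd\|^2)$ is positive definite. Write it as $\|C_0v\|^2$ with $C_0$ invertible. On trajectories $\|C_0v\|\le\|d\|$, with equality exactly on $X$. Consequently
\[
\{Z\in\mathcal E:\re\Tr(C_0Z)=1\}=\operatorname{conv}\{vv^*C_0^*:v\in X,\ \|d\|=1\}.
\]
Apply the linear map $Z\mapsto TZ(C_0^*)^{-1}T^*$ and take the closed conic hull.
\end{proof}

Any scalar block can generate a half line.

\begin{proposition}\label{prop:gen}
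For a suitable arc block with $r=1$, and also for a complex scalar block with $r=2$, there are a plant with $\|A\|<1$ and a scalar input $\lambda$, and two linear outputs $a_0,a_1$, with the following property. Every lossless trajectory satisfies
\[
(a_0,a_1)=e^{i\psi}\lambda\,(\cos\varphi,\sin\varphi)
\]
for some $\psi\in\R$ and $\varphi\in[0,\pi/2]$, and for each $\lambda\neq0$ every such $\varphi$ occurs.
\end{proposition}
\begin{proof}
For the arc $\delta=e^{-2i\varphi}$, $0\le\varphi\le\pi/2$, take $z=\lambda$, $a_0=(\lambda+w)/2$ and $a_1=(\lambda-w)/(2i)$.

For the complex block, let $\rho=\sqrt2-1$, so that $1+\rho^4=6\rho^2$, and take
\[
A=\begin{bmatrix}0&-\rho\\ \rho&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.
\]
With $y=\lambda/(1+\rho^2\delta^2)$, we have $w=(\delta y,\rho\delta^2y)$ and $y=\lambda-\rho w_2$. Hence $a_0=\rho(1+\delta)^2y/\sqrt2$ and $a_1=-\rho(1-\delta)^2y/\sqrt2$ are linear outputs. For $\delta=e^{i\theta}$,
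\[
(a_0,a_1)=2\sqrt2\,\rho\,\delta y\,\big(\cos^2\tfrac\theta2,\ \sin^2\tfrac\theta2\big),\qquad
|a_0|^2+|a_1|^2=4\rho^2(1+\cos^2\theta)|y|^2=|\lambda|^2 .\qedhere
\]
\end{proof}

We call either of these plants a \emph{generator}.

\subsection{Four minimal obstructions}
Consider the sets
\begin{align*}
X_1&=\{(1,x,\xi,\eta):x\in\R,\ \xi,\eta\in\C,\ |\xi|^2=1+x^2,\ |\eta|=1\},\\
X_2&=\{(1,t,\delta,\delta^2):t\ge0,\ \delta\in\T\},\\
X_3&=\{(1,t,y):t\ge0,\ y\in\C^2,\ \|y\|^2=1+t^2\},\\
X_4&=\{(1,t_1,e^{i\theta}t_2,e^{i\theta}t_3):t_1,t_2,t_3\ge0,\ \theta\in\R\}.
\end{align*}

\begin{lemma}\label{lem:key}
None of the cones $\mathcal K(X_1),\dots,\mathcal K(X_4)$ is SDP representable. This remains true if $X_1$ is replaced by a semialgebraic subset with nonempty interior in $X_1$, or if $\delta$ in $X_2$ is restricted to an arc.
\end{lemma}

\begin{proof}[Proof of (ii)$\Rightarrow$(iii) in Theorem~\ref{thm:main}]
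If (iii) fails, one of the four cases below applies. In each case we shrink the problem and build a plant with $\|A\|<1$ and $n\le5$. Up to complex scaling and closure, a linear image of its lossless trajectories is one of the sets in Lemma~\ref{lem:key}. Proposition~\ref{prop:face} then shows that $\mathcal B_n$, and hence $\mathcal B_5$, is not SDP representable. In a series connection we multiply the coupling signal by a small positive constant. This keeps $\|A\|<1$ and only rescales the downstream signals.

\emph{Case 1: $S+F\ge3$.} Take $m=1$ and three $1\times1$ blocks, each a disc or an arc. Let $z_1=z_2=d$ and $z_3=(d+w_1)/2$. For unimodular $\delta_j$ with $\delta_1=(1-ix)/(1+ix)$,
\[
\Big(\frac{d+w_1}2,\ \frac{d-w_1}{2i},\ w_2,\ w_3\Big)=\frac d{1+ix}\,\big(1,\ x,\ (1+ix)\delta_2,\ \delta_3\big).
\]
This gives $X_1$, or a semialgebraic subset with nonempty interior.

\emph{Case 2: $S=2$, $F=0$, and some block has $r\ge2$.} Take $m=1$, and use the other block as a generator with input $d$. Shrink the first block to $\delta I_2$, with signals $(z_1,z_2)=(a_0,w_1/2)$. Then $(a_0,a_1,w_1,2w_2)=(a_0,a_1,\delta a_0,\delta^2a_0)$. This gives $X_2$, with $\delta$ in $\T$ or in an arc.

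\emph{Case 3: $S=F=1$, and $p\ge2$ or $q,m\ge2$.} If $p\ge2$, shrink to $(p,q,m)=(2,1,1)$. Feed $d$ to both the generator and the full block, and let $y$ be the output of the full block. Otherwise shrink to $(p,q,m)=(1,2,2)$. Feed $y=d$ to the full block, and feed its output to the generator. In both arrangements the only constraint on $y$ is $\|y\|^2=|a_0|^2+|a_1|^2$. So $(a_0,a_1,y)$ gives $X_3$.

\emph{Case 4: $S=2$, $F=0$, and both blocks have $r=1$.} By assumption $m\ge2$. Two generators with independent inputs give $X_4$.
\end{proof}

\section{Robust performance of dynamic systems}
Consider a discrete-time LTI plant with complex coefficients, $r$ states and $m$ disturbance inputs. It is in feedback with $F\ge1$ independent full blocks, each a stable LTI system of $\mathcal H_\infty$ norm at most one. Assume robust stability, that is, well-posedness for the structure formed by the delay block $\delta I_r$ and the $F$ full blocks.

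\begin{corollary}
Let $r\ge2$. The worst-case $\mathcal H_\infty$ norm has an exact LMI for every such plant and every number of outputs if and only if $F=1$, $p=1$ and $\min(q,m)=1$.
\end{corollary}
\begin{proof}
At each frequency a perturbation is a constant contraction, and constant contractions are admissible perturbations. By the maximum principle, the worst-case norm is therefore $g(C)$. Apply Theorem~\ref{thm:main} with $S=1$.
\end{proof}

Thus one SISO uncertainty always admits an exact LMI. Two SISO uncertainties, or one $2\times1$ uncertainty, in general do not.

A Roesser model with $k$ shift directions has the structure $\operatorname{diag}(\delta_1I_{r_1},\dots,\delta_kI_{r_k})$ with complex $\delta_j$ and $r_j\ge1$. Well-posedness is stability on the closed polydisc, and $g(C)$ is the $\mathcal H_\infty$ norm. Theorem~\ref{thm:main} gives the following.

\begin{corollary}
Fix $m$ and $r_1,\dots,r_k$. The $\mathcal H_\infty$ norm has an exact LMI for every stable complex Roesser model and every number of outputs if and only if $k=1$, or $k=2$ and $\min(r_1,r_2)=1$.
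\end{corollary}

\section{Conclusion}
Apart from one open case, we have determined the structures for which robust performance always has an exact LMI that is affine in the output matrix. They are the structures where scalings work, together with the family of Proposition~\ref{prop:one}. For each of the other structures covered by Theorem~\ref{thm:main}, there is a single plant on which no level of any such LMI hierarchy is exact for all outputs. This does not prevent exactness for particular plants or particular outputs, and we have not classified the cases with a fixed $\ell\le4$. The open case is that of two nonrepeated real parameters with $m=1$.

\section{Appendix: Proof of the key lemma}
\subsection{Preliminaries from real algebraic geometry}
\begin{theorem}[Scheiderer]\label{thm:sch}
Let $X\subset\C^n$ be semialgebraic, and suppose $\mathcal K(X)$ is SDP representable. Then there is a finite-dimensional space $\mathcal U$ of real semialgebraic functions on $X$ such that every Hermitian form that is nonnegative on $X$ equals, on $X$, a sum of squares of elements of $\mathcal U$.
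\end{theorem}
\begin{proof}
Apply \cite[Theorem 3.3]{Sch} to $\{uu^*:u\in X\}$. It gives a morphism from a real affine variety whose real points cover this set, and a finite-dimensional space of regular functions on the variety in which every nonnegative linear form pulls back to a sum of squares. Compose these functions with a semialgebraic section of the morphism.
\end{proof}

We write a sum of squares as $\|G\|^2$, with $G$ real and vector valued. We use repeatedly that, for any grading by weights, the highest and the lowest terms of $G$ cannot cancel in $\|G\|^2$.

\subsection{Technical lemmas}
Let $x\in\R^e$ and $s\in(0,\infty)^j$, where $j=0$ is allowed. A real function of $(x,s)$ is \emph{admissible at $x_0$} if, near $(x_0,0)$, it is a convergent power series in $(x-x_0,s)$ divided by a monomial in $s$. This property is preserved by analytic substitutions $x=x(x',s)$ with $x(0,0)=x_0$. The first lemma is a form of the Abhyankar--Jung theorem.

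\begin{lemma}\label{lem:local}
Let $\Omega\subset\R^e$ be nonempty, open and semialgebraic, and let $\mathcal U$ be a finite-dimensional space of semialgebraic functions of $(x,t)\in\Omega\times(0,\infty)^j$. There are a point $x_0\in\Omega$ and a monomial substitution $t=t(s)$, with a nonsingular matrix of positive integer exponents, after which every element of $\mathcal U$ is admissible at $x_0$.
\end{lemma}
\begin{proof}
Fix a basis of $\mathcal U$. There are a polynomial $P(x,t,Y)$, squarefree in $Y$, and a nonzero polynomial $D(x,t)$, such that on $\{D\ne0\}$ each basis function is a continuous root of $P$. We may assume that the leading coefficient and the discriminant of $P$ divide $D$.

Write $D=\sum_\nu D_\nu(x)t^\nu$. A generic positive weight vector has a unique minimizer $\nu_0$ among the exponents of $D$, and nearby weights have the same minimizer. Choose $j$ linearly independent positive integer weights $\omega^1,\dots,\omega^j$ with this unique minimizer, and put $t_l=\prod_b\tau_b^{\omega^b_l}$. Choose $x_0\in\Omega$ with $D_{\nu_0}(x_0)\ne0$. On a small complex polydisc about $(x_0,0)$, the polynomial $D$ is then a monomial in $\tau$ times a nonvanishing function.

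Off $\{\tau_1\cdots\tau_j=0\}$, the roots of $P$ form a finite unramified cover. The base has fundamental group $\mathbb Z^j$, so the roots become single valued after a substitution $\tau_b=s_b^k$. A root multiplied by $D$ is bounded near $(x_0,0)$, and therefore extends holomorphically. Finally, each basis function coincides with one root on the connected set where $x$ is real and $s>0$.
\end{proof}

Now give the variables $s$ positive rational weights. Give the variables $x$ either positive rational weights or all weight zero. Let $\Phi_\varepsilon$ multiply each variable by $\varepsilon$ raised to its weight.

\begin{lemma}\label{lem:limit}
Let $\mathcal U$ be a finite-dimensional space of functions admissible at $0$, and let each $f_\varepsilon$ be a sum of squares from $\mathcal U$. Suppose $c_\varepsilon>0$ and $c_\varepsilon f_\varepsilon\circ\Phi_\varepsilon\to f$ pointwise as $\varepsilon\downarrow0$. Then $f=\|G\|^2$, where $G$ is a Laurent polynomial in $s$. If $x$ has positive weights, the coefficients of $G$ are polynomials in $x$. If $x$ has weight zero, they are holomorphic on a polydisc about $0$ that depends only on $\mathcal U$, and the identity holds for real $x$ in that polydisc.
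\end{lemma}
\begin{proof}
Regard $\mathcal U$ as a space of germs. Choose a basis $u_1,\dots,u_N$ adapted to the filtration by weight. The lowest weight parts $\hat u_l$, of weights $d_l$, are then linearly independent and have the stated form. The vector $U_\varepsilon=(\varepsilon^{-d_l}u_l\circ\Phi_\varepsilon)_l$ converges pointwise to $\hat U=(\hat u_l)_l$.

Write $c_\varepsilon f_\varepsilon\circ\Phi_\varepsilon=U_\varepsilon^{\mathsf T}Q_\varepsilon U_\varepsilon$ with $Q_\varepsilon\succeq0$. Evaluate at $N$ points where the values of $\hat U$ form a basis of $\R^N$. This shows that $Q_\varepsilon$ stays bounded as $\varepsilon\downarrow0$. Any limit point $Q\succeq0$ gives $f=\hat U^{\mathsf T}Q\hat U$.
\end{proof}

\subsection{Main result}
We now prove Lemma~\ref{lem:key}. For each set, we assume that its cone is SDP representable and take $\mathcal U$ from Theorem~\ref{thm:sch}. Lemma~\ref{lem:local}, applied in a semialgebraic chart, selects a base point. We then construct nonnegative Hermitian forms whose limit at that point contradicts Lemma~\ref{lem:limit}.

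\begin{proof}[Proof for $X_1$]
The obstruction is a cusp, as in Stengle's nonnegative sextic that is not a sum of squares \cite{Ste}.

By Lemma~\ref{lem:local} with $j=0$, the elements of $\mathcal U$ are analytic on a nonempty open part of the given subset of $X_1$. Choose a point there with $x=x_0\ne0$. Changing the sign of $x$ and rotating $\xi$ and $\eta$ are linear symmetries of $X_1$. So we may assume that $x_0>0$, and that $\xi$ and $\eta$ are positive at this point.

Put $r(x)=\sqrt{1+x^2}$, $h=1+r$ and $y=x-x_0$. Let $J$ be the Taylor polynomial of degree two of $r$ at $x_0$, and define
\[
\rho(x)^2=2+x^2+2J(x).
\]
Since $J$ lies above the tangent line to $r$ at $x_0$, we have $J\ge-|x|$. Hence $\rho^2$ is a positive quadratic, and $\rho=|\alpha+\beta x|$ for some $\alpha,\beta\in\C$ with $\alpha+\beta x_0>0$. Moreover
\[
\rho^2-h^2=2(J-r)=c\,y^3+O(y^4),\qquad c=-r'''(x_0)/3>0 .
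\]
Because $r'''<0$ on $(0,\infty)$, we have $\rho>h$ for all $y>0$. The function $(\rho-h)(1+y)^2/y^3$ tends to $c/(2h(x_0))>0$ as $y\downarrow0$, and to $\sqrt{1+r''(x_0)}-1>0$ as $y\to\infty$. So it is bounded below on $y>0$ by some $b>0$.

Let $L=\xi+\eta-\alpha-\beta x$ and $\kappa=b^2/16$. For $0<\varepsilon\le1$, the function
\[
f_\varepsilon=|L|^2+\kappa\varepsilon^{10}(\varepsilon^2-y)
\]
is a Hermitian form on $X_1$. It is nonnegative where $y\le\varepsilon^2$. Where $y\ge\varepsilon^2$, we use $|\xi+\eta|\le h$ and the monotonicity of $y^5/(1+y)^4$ to get
\[
|L|^2\ge(\rho-h)^2\ge b^2\frac{y^6}{(1+y)^4}\ge\kappa\varepsilon^{10}y .
\]
Thus $f_\varepsilon\ge0$ on all of $X_1$.

Restrict to the following analytic surface through the base point, with coordinates $(y,\sigma)$:
\[
\xi=re^{i(\varphi+\sigma)},\qquad\eta=e^{i\varphi},\qquad
\varphi=\arg(\alpha+\beta x)-\arg(1+re^{i\sigma}).
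\]
There $\xi+\eta$ and $\alpha+\beta x$ have the same argument. So $|L|=|\rho-R|$, where $R=|\xi+\eta|$ satisfies $R^2=h^2-2r(1-\cos\sigma)$. It follows that
\[
\varepsilon^{-12}f_\varepsilon(\varepsilon^2y,\varepsilon^3\sigma)\longrightarrow
f(y,\sigma)=\frac{\big(r(x_0)\sigma^2+cy^3\big)^2}{4h(x_0)^2}+\kappa(1-y).
\]
By Lemma~\ref{lem:limit}, $f=\|G\|^2$ for a polynomial $G(y,\sigma)$. On the cusp $y=-\tau^2$, $\sigma=\sqrt{c/r(x_0)}\,\tau^3$, this reads $\|G\|^2=\kappa(1+\tau^2)$. So the restriction of $G$ has degree exactly one in $\tau$. But it is a polynomial in $\tau^2$ and $\tau^3$, which is a contradiction.
\end{proof}

\begin{proof}[Proof for $X_2$]
Lemma~\ref{lem:local} with $j=1$ gives a point $\delta_0$ inside the arc, and an integer $k$, such that $\mathcal U$ is admissible in $(x,s)$, where $\delta=\delta_0(1+ix)/(1-ix)$ and $t=s^k$. Real trigonometric polynomials of degree at most two in $\delta$ are the functions $a(x)/(1+x^2)^2$ with $\deg a\le4$. So the Hermitian forms on $X_2$ are the functions
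\[
\frac{a(x)+t\,b(x)}{(1+x^2)^2}+ct^2,\qquad \deg a,\ \deg b\le4,\quad c\in\R .
\]
Put $H=x^2-1$ and
\[
f(x,t)=H^2+2tH(x^2+x-1)+t^2 .
\]
This polynomial is nonnegative for $t\ge0$. For $|x|\ge1$ and $|x|\le1$ respectively, this follows from
\[
f=(H-t)^2+2tH\,x(x+1),\qquad f=(H+t)^2+2tH\,(x-1)(x+2).
\]
Therefore
\[
f_\varepsilon(x,t)=\frac{f(x/\varepsilon,t/\varepsilon)-t^2/\varepsilon^2}{(1+x^2)^2}+\frac{t^2}{\varepsilon^2}
\]
is a nonnegative Hermitian form on $X_2$, and $f_\varepsilon(\varepsilon x,\varepsilon t)\to f(x,t)$. Lemma~\ref{lem:limit} gives $f=\|G\|^2$, where $G=\sum_\lambda t^\lambda G_\lambda(x)$ is a finite sum with rational exponents and polynomial coefficients.

Comparing extreme terms shows that $0\le\lambda\le1$, that $\deg G_\lambda\le2$, and that $\|G_1\|^2=1$. So $G_1$ is constant. Since $f(\pm1,t)=t^2$, every $G_\lambda$ with $\lambda<1$ vanishes at $x=\pm1$, and is a constant vector times $x^2-1$. Hence $G$ is even in $x$. But $f$ is not even in $x$.
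\end{proof}

\begin{proof}[Proof for $X_3$]
Write $y=\sqrt{1+t^2}\,y'$ with $\|y'\|=1$, and apply Lemma~\ref{lem:local} with $j=1$ in a chart for $y'$. After a unitary change of $y$, the base point is $y'=(1,0)$. Write $y=(1-\omega/2,\zeta)$ with $\omega,\zeta\in\C$. The equation of $X_3$ becomes
\begin{equation}\label{eq:quadric}
\re\omega=|\zeta|^2-t^2+|\omega|^2/4 .
\end{equation}
Consider the Hermitian form
\[
f_\varepsilon=|\omega-\varepsilon^2|^2+3\varepsilon^2t^2+2\varepsilon^2t(\varepsilon+\re\zeta).
\]
With $D=|\omega-\varepsilon^2|$, equation \eqref{eq:quadric} gives $|\zeta|^2\le t^2+\varepsilon^2+D$. So $|\zeta|\le t+\varepsilon+D/(2\varepsilon)$, and
\[
f_\varepsilon\ge D^2-\varepsilon tD+\varepsilon^2t^2\ge0\qquad\text{on }X_3 .
\]
Restrict to real $\omega$ near $0$. Then \eqref{eq:quadric} determines $\omega$ as an analytic function of $(\re\zeta,\im\zeta,t)$, equal to $|\zeta|^2-t^2$ up to terms of order four. Hence
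\[
\varepsilon^{-4}f_\varepsilon(\varepsilon\zeta,\varepsilon t)\longrightarrow
f(\zeta,t)=(|\zeta|^2-t^2-1)^2+3t^2+2t(1+\re\zeta).
\]
By Lemma~\ref{lem:limit}, $f=\|G\|^2$ with $G=\sum_\lambda t^\lambda G_\lambda(\zeta)$, where the $G_\lambda$ are polynomials on $\C=\R^2$. Comparing extreme terms gives $\lambda\ge0$ and $\lambda+\deg G_\lambda\le2$. Thus
\[
G=Q(\zeta)+L(t)\zeta+c(t).
\]
Here $Q$ is homogeneous quadratic and independent of $t$, and $L(t)$ is a real linear map whose entries are finite linear combinations of nonnegative powers of $t$.

On the surface $\zeta=\sqrt{1+t^2}\,e^{i\varphi}$ we have $f=O(t^2)$ as $t\to\infty$, so $G=O(t)$ uniformly in $\varphi$. The second harmonic of $G$ in $\varphi$ is a fixed harmonic times $1+t^2$, so it is zero. The first harmonic shows that $L(t)$ is bounded, hence constant. At $t=0$, the function $f$ vanishes on the whole circle, so $L=0$. Therefore $G$ does not depend on $\varphi$ on this surface. But $f$ does when $t>0$.
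\end{proof}

\begin{proof}[Proof for $X_4$]
This argument follows the pattern of the proof for the Horn form in \cite[Example 3.4]{BKT}: zeros on the faces of an orthant impose incompatible relations on the vertex coefficients.

Apply Lemma~\ref{lem:local} with $j=3$, and rotate the last two coordinates so that the base point is $\theta=0$. Give $\theta$ weight zero and each $s_l$ weight one. Let $|\theta|<\theta_1\le1$ be a complex disc as in Lemma~\ref{lem:limit}. Fix $0<\alpha<\theta_1$ and put $\omega=e^{i\alpha}$. Use homogeneous coordinates $(t_0,t_1,e^{i\theta}t_2,e^{i\theta}t_3)$, and define
\[
P=|t_0+\omega t_1|^2,\qquad Q=|t_2-\omega t_3|^2,\qquad
R=t_0t_2-t_1t_3+\omega(t_1t_2-t_0t_3).
\]
Expanding gives
\[
PQ-|R|^2=4\sin^2\!\alpha\ t_0t_1t_2t_3 .
\]
Hence the Hermitian form $f=P+Q-2\re(e^{-i\theta}R)$ is nonnegative on $X_4$. Positive rescalings of $t_1,t_2,t_3$ preserve this property, so Lemma~\ref{lem:limit} applies to $f_\varepsilon=f\circ\Phi_\varepsilon^{-1}$. It gives $f=\|G\|^2$, where $G$ is a finite sum of monomials in $t$ with rational exponents. These exponents lie in half of the Newton polytope of $f$. After homogenizing,
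\[
G=\sum_\lambda G_\lambda(\theta)\,t_0^{\lambda_0}t_1^{\lambda_1}t_2^{\lambda_2}t_3^{\lambda_3},\qquad
\lambda_l\ge0,\quad\sum_l\lambda_l=1,
\]
with $G_\lambda$ holomorphic on the disc. By continuity, $f=\|G\|^2$ on the closed orthant. Let $g_l(\theta)$ be the coefficient of $t_l$ in $G$. The coefficient of $t_l^2$ in $f$ gives $\|g_l(\theta)\|=1$ for real $\theta$.

The identity $\sin(\alpha-\theta)+\omega\sin\theta=e^{i\theta}\sin\alpha$ shows that $f$ vanishes at the following nonnegative vectors $t$:
\begin{align*}
k_1(\theta)&=(\sin(\alpha-\theta),\ \sin\theta,\ \sin\alpha,\ 0), & 0&<\theta<\alpha,\\
k_2(\theta)&=(\sin\alpha,\ 0,\ \sin(\alpha-\theta),\ -\sin\theta), & -\theta_1&<\theta<0,\\
k_3(\theta)&=(0,\ \sin\alpha,\ \sin\theta,\ \sin(\theta-\alpha)), & \alpha&<\theta<\theta_1 .
\end{align*}
Indeed, in each case $P=Q=\sin^2\alpha$ and $R=e^{i\theta}\sin^2\alpha$. So $G(\theta,k_b(\theta))=0$ on the corresponding interval.

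Continue this identity analytically around $\theta=0$ and around $\theta=\alpha$, and average over the finitely many branches. This removes every term with a noninteger power of $\sin\theta$ or of $\sin(\alpha-\theta)$. Since the exponents are nonnegative and sum to one, only vertex terms remain. Therefore
\[
\sum_{l=0}^3 k_b(\theta)_l\,g_l(\theta)=0\qquad(b=1,2,3)
\]
throughout the disc. At $\theta=\alpha/2$, with $c=\cos(\alpha/2)$, these equations read
\[
g_0+g_1+2c\,g_2=0,\qquad 2c\,g_0+g_2-g_3=0,\qquad 2c\,g_1+g_2-g_3=0 .
\]
They give $g_0=g_1=-c\,g_2$. Since $0<c<1$, this contradicts $\|g_0\|=\|g_2\|=1$, and the proof of Lemma~\ref{lem:key} is complete.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{YGD} S. You, A. Gattami and J. C. Doyle, ``Primal robustness and semidefinite cones,'' arXiv preprint, March 2015.
\bibitem{Sha} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol. 39, 1994.
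\bibitem{Doy} J. C. Doyle, ``Analysis of feedback systems with structured uncertainties,'' \emph{IEE Proc. D}, vol. 129, 1982.
\bibitem{PD} A. Packard and J. C. Doyle, ``The complex structured singular value,'' \emph{Automatica}, vol. 29, 1993.
\bibitem{MSF} G. Meinsma, Y. Shrivastava and M. Fu, ``A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling,'' \emph{IEEE Trans. Automat. Control}, vol. 42, 1997.
\bibitem{Bli} P.-A. Bliman, ``A convex approach to robust stability for linear systems with uncertain scalar parameters,'' \emph{SIAM J. Control Optim.}, vol. 42, 2004.
\bibitem{Sche} C. W. Scherer, ``LMI relaxations in robust control,'' \emph{Eur. J. Control}, vol. 12, 2006.
\bibitem{BYDM} R. D. Braatz, P. M. Young, J. C. Doyle and M. Morari, ``Computational complexity of $\mu$ calculation,'' \emph{IEEE Trans. Automat. Control}, vol. 39, 1994.
\bibitem{Obs} ``When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification,'' arXiv:2612.42821.
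\bibitem{Sch} C. Scheiderer, ``Spectrahedral shadows,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 2, 2018. arXiv:1612.07048.
\bibitem{Faw} H. Fawzi, ``The set of separable states has no finite semidefinite representation except in dimension $3\times2$,'' arXiv:1905.02575.
\bibitem{BKT} M. Bodirsky, M. Kummer and A. Thom, ``Spectrahedral shadows and completely positive maps on real closed fields,'' arXiv:2206.06312.
\bibitem{BN} M. Bakonyi and G. N{\ae}vdal, ``The finite subsets of $\mathbb Z^2$ having the extension property,'' \emph{J. London Math. Soc.}, vol. 62, 2000.
\bibitem{GN} J. Gouveia and T. Netzer, ``Positive polynomials and projections of spectrahedra,'' \emph{SIAM J. Optim.}, vol. 21, 2011.
\bibitem{HZ} Y. Huang and S. Zhang, ``Complex matrix decomposition and quadratic programming,'' \emph{Math. Oper. Res.}, vol. 32, 2007.
\bibitem{BW} M. Bakonyi and H. J. Woerdeman, \emph{Matrix Completions, Moments, and Sums of Hermitian Squares}. Princeton University Press, 2011.
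\bibitem{Ste} G. Stengle, ``Integral solution of Hilbert's seventeenth problem,'' \emph{Math. Ann.}, vol. 246, 1979.
\end{thebibliography}

\end{document}
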